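# Causal Inference in High-Dimensional Binary Outcome Models with Unknown Link and Limited Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average treatment effect on the treated when a binary control outcome depends on $p$ covariates through a $k$-sparse index and the propensity score is not modelled. Kong (2025) obtains asymptotic normality with a known smooth link, a sub-Gaussian design, strict overlap and sample splitting. We obtain it for an unknown, possibly discontinuous monotone link, an arbitrary design and limited overlap, without splitting. Let a concave function $R$ with square-integrable derivative bound the ROC curve of the propensity score. The only growth condition is $\sqrt n\,R(h/n)\to0$, where $h=k\log(np)+\log^3n$, and the variance does not exceed the nonparametric efficiency bound. A lower bound shows that this dependence on overlap is sharp when $p$ is large. In particular, with $q>2$ moments of the treatment odds, root-$n$ estimation is possible exactly when $k\log(np)\lesssim n^{(q-2)/(2q-2)}$. This estimator requires a combinatorial search. For smooth unknown links and sub-Gaussian designs that identify the index, we also give a polynomial-time estimator that is asymptotically normal for $k\log(np)=o(\sqrt n)$.

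**Keywords:** Balancing Weights, Limited Overlap, Minimax Rates, Single-index Models

## 1. Introduction

A sparse model for a binary outcome can support inference on treatment effects when little is known about selection into treatment. This paper shows that the link function of that model need not be known, and determines how much overlap is required.

### 1.1. Motivation

Suppose that $\mathbb E[Y(0)\mid X]=g(X^\top\beta_c)$, where $\beta_c\in\mathbb R^p$ has at most $k$ nonzero entries. Theorem 3.2 of Kong (2025) gives a debiased estimator with a normal limit when $k\ll\sqrt n/(\log p\log n)$. It assumes that $g$ is known and twice differentiable, that the design is sub-Gaussian and well conditioned, and that the propensity score is bounded away from zero and one. The proof splits the control sample. The case of an unknown link is left open there.

Two simple examples show that these restrictions matter. If a logistic outcome is misreported with unknown probabilities $a_0$ and $a_1$, where $a_0+a_1<1$, its link becomes
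$$g(z)=a_0+(1-a_0-a_1)\frac{e^z}{1+e^z}.$$
This function is monotone but unknown. If treatment follows a logit model with a Gaussian index, as in Kong's simulations, strict overlap fails.

Limited overlap also interacts with dimension. A subgroup containing about $k\log p$ controls is too small to reveal a sparse regression specific to that subgroup. The resulting error is proportional to the share of treated units in the subgroup. We show that, in the worst case, this is the only cost beyond ordinary sampling error.

### 1.2. Contributions and Related Work

Let $R(t)$ bound the treated probability of any covariate set whose control probability is $t$. Put $h=k\log(np)+\log^3n$. We prove three results.

Theorem 3.1 gives asymptotic normality and feasible standard errors when $\sqrt n\,R(h/n)\to0$. The link is an arbitrary unknown monotone function. There is no moment, eigenvalue or identification condition on the design, no bound on $\beta_c$, and no sample splitting. The assumptions of Kong's theorem imply ours.

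Theorem 3.2 shows that the minimax error is of order $n^{-1/2}+R(h/n)$ when $k\ge\log^2n$ and $p\ge k^2n^\nu$ for some $\nu>0$. The lower bound already holds for a known logistic link, so ignorance of the link does not change the rate.

Theorem 3.3 gives a polynomial-time estimator for smooth unknown links under regular designs. It allows $k\log(np)=o(\sqrt n)$ and covers some designs in which the treated and control distributions are asymptotically singular.

Three lines of work are closest to ours. The first is balancing without a propensity model. Athey, Imbens and Wager (2018) treat sparse linear outcomes, and Hirshberg and Wager (2018) treat average partial effects with a known link. Liu, Wang and Wang (2023) reach $k\ll\sqrt n/\log p$ for treatment effects with known smooth links, strict overlap and three subsamples. They also allow the propensity score to be the sparse component, which we do not. Meza (2025) balances second-order terms, under $k^2\log p=o(\sqrt n)$ for a known link, and extends the method to smooth unknown links by estimating two derivatives. From Hirshberg and Wager (2021) we take the ideas of balancing a class of regression errors and using the true odds to certify feasibility.

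The second line concerns limited overlap; see Khan and Tamer (2010), Ma and Wang (2020) and D'Amour et al. (2021). Dorn (2025) justifies normal intervals for clipped doubly robust estimators, given convergence rates for both nuisance functions. Here the propensity score need not be estimable. Our lower bound places a sparse mixture construction, in the spirit of Cai and Guo (2017), inside a rare subgroup.

The third line concerns unknown links. Eftekhari, Banerjee and Ritov (2021) obtain coefficient inference under elliptical designs. Dai, Song, Barber and Raskutti (2022) combine the Isotron of Kalai and Sastry (2009) with hard thresholding and obtain an error of order $\sqrt k\log(np)\,n^{-1/3}$. Our polynomial-time first stage is a variant of their algorithm and follows their contraction argument. We prove a bound that is additive in the link and index errors, which is needed to reach sparsity near $\sqrt n$.

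### 1.3. Organization and Notations

Section 2 sets out the model and the estimator. Section 3 states the theorems, and Section 4 concludes. Appendix A contains all proofs.

We write $P_c,P_t$ for the laws of $(X,Y)$ among controls and treated units, and $\hat P_c,\hat P_t$ for the empirical laws. Also $Pf=\int f\,dP$, $f_i=f(X_i)$ and $z_+=\max(z,0)$. The set of controls is $\mathcal C$, and the group sizes are $n_c$ and $n_t$. The law of the data, $p\ge2$ and $1\le k\le p$ may vary with $n$. Constants $c,C$ and the constants in the assumptions do not.

## 2. Causal inference under an unknown link

### 2.1. Problem Formulation

We observe $n$ independent copies of $(X,D,Y)$, where $D\in\{0,1\}$ and $Y=Y(D)\in\{0,1\}$. Let
$$\mathcal F_k=\{x\mapsto g(x^\top\beta):\ \|\beta\|_0\le k,\ g:\mathbb R\to[0,1]\text{ nondecreasing}\}.$$
The upper bound $k$ is given to the statistician.

**Assumption 2.1.** $D$ is independent of $Y(0)$ given $X$, and $m(x):=\mathbb E[Y(0)\mid X=x]=g(x^\top\beta_c)$ belongs to $\mathcal F_k$.

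**Assumption 2.2.** For some $\kappa>0$, we have $\kappa\le\mathbb P(D=1)\le1-\kappa$ and $P_t\sigma^2\ge\kappa$, where $\sigma^2=m(1-m)$.

**Assumption 2.3.** For every measurable set $A$,
$$P_t(X\in A)\le R\{P_c(X\in A)\}.$$
Here $R:[0,1]\to[0,\infty)$ is a fixed continuous, concave, nondecreasing function with $R(0)=0$ and $\int_0^1R'(t)^2dt<\infty$.

Thus $R$ bounds the ROC curve of every classifier of treatment status. Concavity and $R(1)\ge1$ give $R(t)\ge t$. We set $R(t)=R(1)$ for $t>1$. Let $\omega$ be the density of the treated covariate law with respect to the control covariate law. It is proportional to the odds of treatment.

**Example 2.1.**

(a) If the propensity score is bounded away from one, we may take $R(t)=Kt$.

(b) If $P_c\omega^q\le K^q$ for some $q>2$, Hölder's inequality gives $R(t)=Kt^{1-1/q}$.

(c) For a logit propensity score with a Gaussian index of bounded mean and variance, $(P_c\omega^q)^{1/q}\le Ce^{Cq}$. Minimizing the bound in (b) over $q\ge3$ gives $R(t)\lesssim t\exp\{C\sqrt{\log(1/t)}\}$.

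With $m_t(x)=\mathbb E[Y\mid X=x,D=1]$, our targets are
$$\mu_c=\hat P_tm,\qquad \tau=\hat P_t(m_t-m),\qquad \tau_P=P_t(Y-m).$$
The first two are the targets of Kong (2025). The third is the population effect $\mathbb E[Y(1)-Y(0)\mid D=1]$.

### 2.2. Debiased Estimation Procedure

Set
$$h=k\log(np)+\log^3n,\qquad J=\lceil h^{2/3}\rceil.$$
Let $\mathcal F_{k,J}$ consist of the members of $\mathcal F_k$ with values in $\{0,1/J,\dots,1\}$. For control weights $\gamma$ and a class of functions $\mathcal D$, define
$$I_\gamma(\phi)=\hat P_t\phi-\sum_i\gamma_i\phi_i,\qquad B(\gamma)=\sup_{\phi\in\mathcal D}|I_\gamma(\phi)|.$$

**Algorithm 1.** Choose $\eta\in(0,1)$ and put $b=\eta^2/\sqrt n$.

*Step 1.* Let $T(z)=\operatorname{sign}(z)(|z|-2/J)_+$ and
$$Q(f,\tilde f)=\sum_{i\in\mathcal C}\Big(Y_i-\frac{f_i+\tilde f_i}{2}\Big)T(\tilde f_i-f_i).$$
Choose $\hat m\in\mathcal F_{k,J}$ to minimize $\max_{\tilde f\in\mathcal F_{k,J}}Q(\cdot,\tilde f)$.

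*Step 2.* Define $B$ using
$$\mathcal D=\Big\{\phi\in\mathcal F_k-\mathcal F_k:\ \sum_{i\in\mathcal C}(|\phi_i|-3/J)_+^2\le40h\Big\}.\tag{2.1}$$
Let $\hat\gamma$ solve
$$\min_\gamma\sum_{i\in\mathcal C}\gamma_i^2\{\hat m_i(1-\hat m_i)+\eta\}\quad\text{subject to}\quad B(\gamma)\le b,\quad 0\le\gamma_i\le b/h.\tag{2.2}$$
If the program is infeasible, set $\hat\gamma=0$.

*Step 3.* Report
$$\hat\mu_c=\hat P_t\hat m+\sum_i\hat\gamma_i(Y_i-\hat m_i),\qquad\hat\tau=\hat P_tY-\hat\mu_c,$$
together with
$$\hat v_c=\sum_i\hat\gamma_i^2\hat m_i(1-\hat m_i),\qquad \hat v_t=\frac1{n_t}\hat P_t\{Y-\hat m-\hat P_t(Y-\hat m)\}^2.$$

Step 1 compares two candidates only where they differ appreciably. It is a soft-thresholded form of the disagreement-based regression of Amortila, Cao and Krishnamurthy (2024). Both this step and the evaluation of $B$ require a combinatorial search.

### 2.3. Comparison with Different Methods

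With $\varepsilon_i=Y_i-m_i$, every estimator of the form in Step 3 satisfies
$$\hat\mu_c-\mu_c=I_{\hat\gamma}(\hat m-m)+\sum_i\hat\gamma_i\varepsilon_i.\tag{2.3}$$
Kong (2025) controls the first term by linearizing the link and bounding the coefficient error. Under Assumption 2.1 the link may have no derivative and the coefficients may not be identified.

One could instead balance all errors that have a small mean square. However, the squared error for a monotone link can be of order $n^{-2/3}$ even when $k=1$. A mean-square bound allows this error to concentrate where treated units are most overrepresented. The resulting bias bound is $R(n^{-2/3})$, which is not $o(n^{-1/2})$ in Example 2.1(b) when $q\le4$.

The class (2.1) avoids this loss by separating the error into two parts. One is uniformly small. The other has a sum of squares of order $h$, and only this part is amplified by poor overlap. In addition, the constraints in (2.2) do not involve the outcomes. This allows us to use the same controls in both steps.

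## 3. Theoretical Properties

### 3.1. Debiased Estimation for Arbitrary Designs

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold and $\sqrt n\,R(h/n)\to0$. Run Algorithm 1 with $\eta\to0$ and $\eta^2\gg\sqrt n\,R(h/n)+h^{-1/6}$. Then:*

*(a) $(\hat\mu_c-\mu_c)/\sqrt{\hat v_c}\xrightarrow{d}N(0,1)$. Moreover, $\hat v_c=\sum_i\hat\gamma_i^2\sigma_i^2+o_p(1/n)$, and $n\hat v_c$ is bounded away from zero and infinity in probability.*

*(b) $(\hat\tau-\tau_P)/\sqrt{\hat v_c+\hat v_t}\xrightarrow{d}N(0,1)$, and $n_t\hat v_t=\operatorname{var}_t(Y-m)+o_p(1)$.*

*(c) $(\hat\tau-\tau)/\sqrt{\hat v_c+v_t^0}\xrightarrow{d}N(0,1)$, where $v_t^0=P_t\{m_t(1-m_t)\}/n_t\le\hat v_t+o_p(1/n)$.*

*(d) $n_c\hat v_c\le P_c(\omega^2\sigma^2)+o_p(1)$.*

Parts (b) and (d) show that the asymptotic variance is at most the efficiency bound of Hahn (1998) for the nonparametric model. In the cases of Example 2.1, the theorem applies in the following ranges.

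| Overlap | Admissible sparsity |
|---|---|
| Propensity score bounded away from one | $k\log(np)\ll\sqrt n$ |
| Odds with $q>2$ moments | $k\log(np)\ll n^{(q-2)/(2q-2)}$ |
| Logit with Gaussian index | $k\log(np)\ll\sqrt n\,e^{-C\sqrt{\log n}}$ |

Kong's conditions fall in the first row. They imply Assumption 2.2 because the index has a bounded second moment and the link is a fixed monotone map into $(0,1)$.

The algorithm uses $R$ only through $\eta$. The choice $\eta=1/\log\log n$ works whenever $\sqrt n\,R(h/n)=O(1/\log n)$.

**Remark 3.1.** The interval from (b) is asymptotically exact for $\tau_P$ and, by (c), conservative for $\tau$. Theorem 3.2(b) of Kong (2025) states an exact limit for $\tau$ using the sample variance of the treated outcomes. That variance also contains $\operatorname{var}_t(m_t)$, which does not contribute to $\hat\tau-\tau$. The interval given there is therefore conservative too, unless this term vanishes asymptotically.

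The next result shows that the dependence on $R$ cannot be improved. Let $\mathcal P$ be the set of laws satisfying Assumptions 2.1–2.3.

**Theorem 3.2.** *Suppose that $n\ge3$ and $h\le n$.*

*(a) Replace (2.2) by the minimization of $B(\gamma)+\|\gamma\|_2$, and denote the results by $\tilde\gamma,\tilde\mu_c,\tilde\tau$. Under Assumption 2.1 alone, for every $x>0$,*
$$|\tilde\mu_c-\mu_c|\le B(\tilde\gamma)+x\|\tilde\gamma\|_2\tag{3.1}$$
*with probability at least $1-e^{-2h}-2e^{-2x^2}$, conditionally on covariates and treatments with $n_c,n_t\ge1$. Uniformly over $\mathcal P$, both $B(\tilde\gamma)+\|\tilde\gamma\|_2$ and $|\tilde\tau-\tau_P|$ are $O_p\{n^{-1/2}+R(h/n)\}$.*

*(b) Let $\kappa\le1/8$, $R(1)\ge4$, $k\ge2$ and $p\ge k^2n^\nu$ for a fixed $\nu>0$. There is $c>0$ such that, for large $n$,*
$$\inf_{\check\tau}\sup_{P\in\mathcal P}\mathbb P\Big[|\check\tau-\tau_P|\ge c\Big\{\frac1{\sqrt n}+R\Big(\frac{k\log(np)}n\Big)\Big\}\Big]\ge\frac14.$$
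*This remains true when the link is known to be logistic.*

The condition $R(1)\ge4$ can be arranged by multiplying $R$ by a constant. The two rates agree when $k\ge\log^2n$, and for all $k\ge2$ in Example 2.1. For $R(t)=Kt^{1-1/q}$, the laws used in the lower bound have bounded $q$th moments of $\omega$. Hence, in this range of $p$, root-$n$ estimation under $q$ moments is possible if and only if
$$k\log(np)\lesssim n^{(q-2)/(2q-2)}.$$
The same threshold applies to $\tau$ and $\mu_c$, since they differ from their population versions by $O_p(n^{-1/2})$.

Inequality (3.1) gives a bias-aware interval in the sense of Armstrong and Kolesár (2021). Its coverage requires no overlap condition, and its length adapts to $R$.

### 3.2. Debiased Estimation in Polynomial Time

The designs in the lower bound are poorly conditioned. Regular designs and smooth links allow both fast computation and weaker overlap. We replace Assumption 2.3 by the following two conditions.

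**Assumption 3.1.** (a) For every unit vector $\theta$, $X^\top\theta$ has sub-Gaussian norm at most $K$ under $P_c$ and $P_t$. (b) $\|\beta_c\|_2=1$, and $g'$ is $K$-Lipschitz with total variation at most $K$. (c) For every unit $\theta$ and nondecreasing $f$,
$$P_c\{m(X)-f(X^\top\theta)\}^2\ge\kappa\{1-(\theta^\top\beta_c)^2\}.$$

Since $g$ is bounded, (b) implies $g'(\pm\infty)=0$ and $g'\le K$. Part (c) is an identification condition of the kind used by Dai et al. (2022).

**Assumption 3.2.** There is $q\in(2,4]$ with the following property. For each unit $\theta$, some function $\omega_\theta(x)$ satisfies $P_c|\omega_\theta|^q\le K$ and
$$P_c\{\omega_\theta(X)f(X^\top\theta)(1,X^\top)\}=P_t\{f(X^\top\theta)(1,X^\top)\}$$
for all bounded measurable $f$.

**Example 3.1.**

(a) Given Assumption 3.1(a)–(b), part (c) holds if $g$ is fixed with $g'>0$ and $\mathbb E_c\operatorname{var}(X^\top\theta'\mid X^\top\theta)\ge c$ for all orthonormal $\theta,\theta'$. This variance bound holds if all two-dimensional orthogonal projections have densities uniformly bounded below on a disc of fixed radius.

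(b) Assumption 3.2 holds with $\omega_\theta=\omega$ if $P_c\omega^q\le K$. It also holds if the covariate laws are $N(0,I)$ for controls and $N(\bar x,\Sigma)$ for treated units, where $\|\bar x\|_2\le C$ and $cI\preceq\Sigma\preceq I$. For $\Sigma=I/2$, the total variation distance between these laws tends to one as $p\to\infty$.

Define $r^2=\{k\log(np)+n^{1/3}\log n\}/n$.

**Algorithm 2.** Choose $\alpha>0$, an integer $s>k$ and $\eta\in(0,1)$. Put $b=\eta^2/\sqrt n$. Divide the controls into halves $\mathcal S_1,\mathcal S_2$. Let $\mathbf X,\mathbf Y$ be the $N$ observations in $\mathcal S_1$, and let $\hat P_2$ be the empirical law of $\mathcal S_2$.

*Step 1.* Let $\Pi_\theta$ be the Euclidean projection onto vectors that are nondecreasing functions of $\mathbf X\theta$. Let $\Psi_s$ retain the $s$ entries of largest magnitude. Starting from $\theta=0$, repeat $\lceil\log^2n\rceil$ times the update
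$$z=\theta+\alpha N^{-1}\mathbf X^\top(\mathbf Y-\Pi_\theta\mathbf Y),\qquad\theta\leftarrow\Psi_sz/\|\Psi_sz\|_2,$$
with $0/0=0$. Call the result $\hat\beta$ and write $u=x^\top\hat\beta$. Set $\hat m=\hat g(u)$, where $\hat g:\mathbb R\to[0,1]$ is a nondecreasing interpolant of $\Pi_{\hat\beta}\mathbf Y$.

*Step 2.* Define $B$ using the functions
$$\sqrt k\,r\,x_j1\{u\le t\}\qquad\text{and}\qquad\frac{1\{u\in A\}}{1+n^{1/4}\hat P_2(u\in A)},\tag{3.2}$$
where $j\le p$, $t\in\mathbb R$, and $A$ ranges over intervals. Over $\gamma\in\mathbb R^{\mathcal S_2}$, minimize $\|\gamma\|_2^2$ subject to $B(\gamma)\le b$ and $\|\gamma\|_q\le n^{1/q-1}\log n$. If this is infeasible, set $\hat\gamma=0$.

*Step 3.* Proceed as in Step 3 of Algorithm 1.

Step 1 uses sorting and isotonic regression. Step 2 is a convex program with $O(np+n^2)$ linear constraints and one norm constraint. No derivative of the link is estimated.

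**Theorem 3.3.** *Suppose that Assumptions 2.1, 2.2, 3.1 and 3.2 hold, that $k\log(np)=o(\sqrt n)$, and that $\log p=O(n^{1-2/q})$. Take $\alpha$ to be a sufficiently small constant and then $s/k$ to be a sufficiently large constant. Let $\eta\to0$ with $\eta^2\gg k\log(np)/\sqrt n+1/\log n$. Then conclusions (a)–(c) of Theorem 3.1 hold for Algorithm 2.*

The condition on $\log p$ is automatic when $q=4$, and hence under strict overlap.

## 4. Conclusion

Root-$n$ inference with a sparse binary outcome model needs neither a known link nor strict overlap. Over arbitrary designs, the cost of dimension is the height of the propensity score's ROC envelope at about $k\log(np)/n$. Under smoothness and identification conditions, sparsity $o(\sqrt n/\log(np))$ can be handled in polynomial time.

The results are theoretical, and we have not examined finite-sample performance. Adaptation to $k$ and polynomial-time inference without Assumption 3.1(c) remain open here.

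## References

Amortila, P., T. Cao and A. Krishnamurthy (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

Armstrong, T. B. and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Athey, S., G. W. Imbens and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society B* 80.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

Dai, R., H. Song, R. F. Barber and G. Raskutti (2022). Convergence guarantee for the sparse monotone single index model. *Electronic Journal of Statistics* 16. arXiv:2105.07587.

D'Amour, A., P. Ding, A. Feller, L. Lei and J. Sekhon (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221.

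Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Eftekhari, H., M. Banerjee and Y. Ritov (2021). Inference in high-dimensional single-index models under symmetric designs. *Journal of Machine Learning Research* 22.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hirshberg, D. A. and S. Wager (2018). Debiased inference of average partial effects in single-index models. arXiv:1811.02547.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Kalai, A. T. and R. Sastry (2009). The Isotron algorithm: high-dimensional isotonic regression. *Conference on Learning Theory*.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Kong, J. (2025). Causal inference in high-dimensional generalized linear models with binary outcomes. arXiv:2510.16669.

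Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

Liu, L., X. Wang and Y. Wang (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Ma, X. and J. Wang (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115.

Meza, I. (2025). Residual balancing for non-linear outcome models in high dimensions. arXiv:2511.00324.

## Appendix A: Proofs of Results

Except in the lower bound, we condition on the treatment indicators. In asymptotic statements we may assume $n_c\asymp n_t\asymp n$. The arguments apply along every sequence of admissible laws, which gives uniformity. Outer probability is used where measurability requires it.

Given the covariates, the control errors $\varepsilon_i$ are independent and centred, and each lies in an interval of length one. For any vector $z$ determined by the covariates, Hoeffding's lemma gives
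$$\mathbb P\Big(z^\top\varepsilon>\tfrac14\|z\|_2^2+\tfrac x2\Big)\le e^{-x},\qquad \mathbb P\big(|z^\top\varepsilon|>x\|z\|_2\big)\le2e^{-2x^2}.\tag{A.1}$$

The *trace* of a function on a finite set is its vector of values there.

**Lemma A.1.** *Let $n\ge3$ and let $J$ be any positive integer.*

*(a) On at most $2n$ points, $\mathcal F_{k,J}$ has at most $\exp\{4k\log(np)+2J\log n\}$ traces. For $J=\lceil h^{2/3}\rceil$, this is at most $e^{8h}$.*

*(b) Every $\phi\in\mathcal F_k-\mathcal F_k$ is an average of functions $\phi_y\in\mathcal F_{k,J}-\mathcal F_{k,J}$ with $\|\phi_y-\phi\|_\infty\le1/J$.*

*Proof.* (a) There are at most $p^k$ supports of size $k$. On a fixed support, the weak ordering of $N$ index values is determined by the signs of $L=N(N-1)/2$ linear forms. An arrangement of $L$ hyperplanes in $\mathbb R^k$ has at most $\sum_{j\le k}2^j\binom Lj\le N^{2k}$ faces. Given the ordering, a trace is determined by $J$ cut positions. The total is at most $p^kN^{2k}(N+1)^J$, which gives the first bound. For the second, use $J\le2h^{2/3}$ and $\log n\le h^{1/3}$.

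(b) For $y\in[0,1)$, the function $f^{[y]}=\lfloor Jf+y\rfloor/J$ lies in $\mathcal F_{k,J}$, and $\int_0^1f^{[y]}dy=f$. Its error lies in $((y-1)/J,y/J]$. For $\phi=f-\tilde f$, take $\phi_y=f^{[y]}-\tilde f^{[y]}$. ∎

The next lemma is an offset symmetrization bound of a standard type; compare Liang, Rakhlin and Sridharan (2015).

**Lemma A.2.** *Let $\hat P$ be the empirical law of $N$ independent draws from $P$. Let $\mathcal G\subset L_2(P)$ have at most $e^H$ traces on any $2N$ points. For each $\lambda>0$, with probability at least $1-2e^{-H}$,*
$$|(\hat P-P)\psi|\le\lambda(\hat P+P)\psi^2+\frac{2H}{N\lambda}\quad\text{for all }\psi\in\mathcal G.\tag{A.2}$$
*If the functions take values in $[0,1]$, then with the same probability*
$$P\psi\le2\hat P\psi+9H/N,\qquad\hat P\psi\le2P\psi+9H/N\quad\text{for all }\psi\in\mathcal G.\tag{A.3}$$

*Proof.* Let $(Z_i')$ be an independent copy of the sample $(Z_i)$, and put $\xi_i=\psi(Z_i)-\psi(Z_i')$. Insert random signs and sum over traces to obtain
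$$\mathbb E\sup_\psi\exp\Big(\lambda\sum_i\xi_i-\frac{\lambda^2}2\sum_i\xi_i^2\Big)\le e^H.$$
Use $\xi_i^2/2\le\psi(Z_i)^2+\psi(Z_i')^2$ and apply Jensen's inequality to the second sample. This gives
$$\mathbb E\sup_\psi\exp\{N\lambda(\hat P-P)\psi-N\lambda^2(\hat P+P)\psi^2\}\le e^H.$$
Markov's inequality, applied to $\mathcal G$ and $-\mathcal G$, proves (A.2). For (A.3), take $\lambda=1/3$ and use $\psi^2\le\psi$. ∎

**Lemma A.3.** *Under Assumption 2.1, the fit in Algorithm 1 satisfies $\hat m-m\in\mathcal D$ with conditional probability at least $1-e^{-2h}$.*

*Proof.* Let $\bar m=\lfloor Jm\rfloor/J$. For $f\in\mathcal F_{k,J}$, put $z_i^f=T(f_i-\bar m_i)$. Since $xT(x)=T(x)^2+2|T(x)|/J$ and $|m-\bar m|\le1/J$,
$$Q(\bar m,f)\le\varepsilon^\top z^f-\tfrac12\|z^f\|_2^2.$$
Apply (A.1) with $x=10h$ to each of at most $e^{8h}$ traces. With probability at least $1-e^{-2h}$,
$$Q(\bar m,f)\le5h-\tfrac14\|z^f\|_2^2\quad\text{for all }f\in\mathcal F_{k,J}.$$
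The definition of $\hat m$ and the antisymmetry of $Q$ then give
$$5h\ge Q(\hat m,\bar m)=-Q(\bar m,\hat m)\ge\tfrac14\|z^{\hat m}\|_2^2-5h.$$
Finally, $(|\hat m_i-m_i|-3/J)_+\le|z_i^{\hat m}|$. ∎

**Lemma A.4.** *Suppose that Assumptions 2.2–2.3 hold and $h\le n$. Put $a=R(h/n)$, $M=an/h$ and $\gamma_i^*=\min(\omega_i,M)/n_c$. Then $\omega^2$ is uniformly integrable under $P_c$, $\|\gamma^*\|_2=O_p(n^{-1/2})$, and, for the class (2.1),*
$$B(\gamma^*)=O_p(a+n^{-1/2}h^{-1/6}),\qquad\sup_{\phi\in\mathcal D}\hat P_t|\phi|=O_p(\sqrt a+1/J).$$

*Proof.* Assumption 2.3, applied to $\{\omega>y\}$, gives
$$P_c(\omega-y)_+\le\sup_{0\le t\le1}\{R(t)-yt\}=\int_0^1(R'-y)_+.\tag{A.4}$$
Integration over $y\ge y_0$ yields $P_c(\omega-y_0)_+^2\le\int_0^1(R'-y_0)_+^2$. This proves uniform integrability and the bound on $\|\gamma^*\|_2$.

Note that $M\ge1$. By concavity, $R(t)\le Mt$ for $t\ge h/n$, so (A.4) gives $P_c(\omega-M)_+\le a$. Write $\bar\omega=\min(\omega,M)$ and $\chi=\min(1,M/\omega)$. Then, for bounded functions $\phi$ of $x$,
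$$P_t(\chi\phi)=P_c(\bar\omega\phi),\qquad\hat P_t(1-\chi)=O_p(a).\tag{A.5}$$

Put $\psi_\phi=(|\phi|-4/J)_+^2$. By Lemma A.1(b), it suffices to prove the remaining bounds for those $\phi\in\mathcal F_{k,J}-\mathcal F_{k,J}$ with $\sum_{i\in\mathcal C}\psi_\phi(X_i)\le40h$. All bounds below are uniform over this set. Lemma A.2 is applied to classes indexed by the whole of $\mathcal F_{k,J}-\mathcal F_{k,J}$, with $H=16h$.

By (A.3), $(\hat P_c+P_c)\psi_\phi=O_p(h/n)$. Since $\phi^2\le2\psi_\phi+32/J^2$,
$$(\hat P_c+P_c)(\bar\omega^2\phi^2)=O_p(V),\qquad V:=M^2h/n+J^{-2}.$$
Likewise, $P_t(\chi\phi^2)=P_c(\bar\omega\phi^2)=O_p(a+J^{-2})$. The same bound holds for $\hat P_t(\chi\phi^2)$, by (A.3) and $h/n\le a$. Together with (A.5), this gives the bound on $\hat P_t|\phi|$.

Since $a+J^{-2}\le V$, we may apply (A.2) to both $\bar\omega\phi$ and $\chi\phi$ with $\lambda=\sqrt{h/(nV)}$. The population means cancel by (A.5), and
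$$|I_{\gamma^*}(\phi)|=O_p\big(a+\sqrt{hV/n}\big)=O_p\big(a+J^{-1}\sqrt{h/n}\big).$$
The claim follows from $\sqrt h/J\le h^{-1/6}$. ∎

The following lemma serves both algorithms. It handles the dependence of the weights on the treated sample.

**Lemma A.5.** *Let $\mathcal S\subset\mathcal C$. Let $\mathcal A$ be generated by the control covariates and the control outcomes outside $\mathcal S$. Suppose that the following objects are determined by $\mathcal A$:*

- *the class $\mathcal D$ defining $B$;*
- *a closed convex set $\Gamma\subset\mathbb R^{\mathcal S}$ with $\sup_{\gamma\in\Gamma}\|\gamma\|_\infty=o(n^{-1/2})$;*
- *positive numbers $w_i\in[\sigma_i^2,2]$;*
- *a vector $\gamma^*$ with $\mathbb P(\gamma^*\in\Gamma)\to1$, $\|\gamma^*\|_2=O_p(n^{-1/2})$ and $B(\gamma^*)=o_p(b)$.*

*Let $\gamma$ minimize $W(\gamma)=\sum_iw_i\gamma_i^2$ on $\Gamma\cap\{B\le b\}$, and put $v=\sum_i\gamma_i^2\sigma_i^2$. If $\mathbb P(nv\ge c)\to1$ for some $c>0$, then, for any deterministic sequence of functions $\zeta$ of $(x,y)$ with $|\zeta|\le1$,*
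$$\frac{(\hat P_t-P_t)\zeta-\sum_i\gamma_i\varepsilon_i}{\{v+\operatorname{var}_t(\zeta)/n_t\}^{1/2}}\xrightarrow{d}N(0,1).$$

*Proof.* Define $B^\circ(z)=\sup_{\phi\in\mathcal D}|\sum_i(z_i-\gamma_i^*)\phi_i|$. Let $\gamma^\circ$ solve the same program with $B^\circ$ in place of $B$. This solution is determined by $\mathcal A$. Put $\vartheta=B(\gamma^*)/b=o_p(1)$, so that $|B-B^\circ|\le\vartheta b$. We work on the event where $\vartheta\le1$ and $\gamma^*\in\Gamma$.

The map $z\mapsto(1-\vartheta)z+\vartheta\gamma^*$ multiplies $B^\circ$ by $1-\vartheta$. It therefore sends each of the two feasible sets into the other. Let $\gamma^\dagger$ be the image of $\gamma^\circ$. Convexity gives
$$W(\gamma^\dagger)\le W(\gamma^\circ)+\vartheta W(\gamma^*)\le W(\gamma)+2\vartheta W(\gamma^*).$$
The first-order condition for $\gamma$ gives $W(\gamma^\dagger-\gamma)\le W(\gamma^\dagger)-W(\gamma)$. Also $W(\gamma^\dagger-\gamma^\circ)\le4\vartheta^2W(\gamma^*)$. Hence $W(\gamma-\gamma^\circ)=o_p(1/n)$.

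Neither vector depends on the outcomes in $\mathcal S$. Since $\sigma_i^2\le w_i$, replacing $\gamma$ by $\gamma^\circ$ changes the numerator by $o_p(n^{-1/2})$ and $v$ by $o_p(1/n)$. Given $\mathcal A$, the new numerator is a sum of independent centred terms, each of size $o(n^{-1/2})$. Its variance is the square of the new denominator, which exceeds $c/(2n)$ with probability tending to one. The Berry–Esseen theorem completes the proof. ∎

**Proof of Theorem 3.1.** Since $R(t)\ge t$, we have $h=o(\sqrt n)$. The weights of Lemma A.4 satisfy $B(\gamma^*)=o_p(b)$ and $\|\gamma^*\|_\infty=O(a/h)=o(b/h)$. We therefore work on the event that $\gamma^*$ is feasible and $\hat m-m\in\mathcal D$, whose probability tends to one.

**(1) The bias term.** The first term of (2.3) is at most $b=o(n^{-1/2})$ in absolute value.

**(2) The reuse of outcomes.** For $f\in\mathcal F_k$, let $\gamma^f$ solve (2.2) with coefficients $w_i^f=f_i(1-f_i)+\eta$. Thus $\hat\gamma=\gamma^{\hat m}$. Comparison with $\gamma^*$ gives $\|\gamma^m\|_2=O_p\{(\eta n)^{-1/2}\}$.

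If $f-m\in\mathcal D$, then (2.1) and the cap on the weights give
$$\Big\{\sum_i(\gamma_i^m)^2(f_i-m_i)^2\Big\}^{1/2}\le E:=\frac{3\|\gamma^m\|_2}J+\frac bh\sqrt{40h}.\tag{A.6}$$
For large $n$ we have $1/J\le\eta^2/\sqrt h$, so $E=O_p(\eta^{3/2}/\sqrt{nh})$.

Put $\Delta^f=\gamma^f-\gamma^m$. The two programs have the same feasible set, so their first-order conditions imply
$$\eta\|\Delta^f\|_2^2\le\sum_iw_i^f(\Delta_i^f)^2\le\sum_i(w_i^m-w_i^f)\gamma_i^m\Delta_i^f.$$
Since $|w_i^m-w_i^f|\le|m_i-f_i|$, it follows that $\|\Delta^{\hat m}\|_2\le E/\eta$.

Given all covariates, the vectors $\Delta^f$ with $f\in\mathcal F_{k,J}$ form a fixed set of size at most $e^{8h}$. Apply the second bound in (A.1) to each, with $x=3\sqrt h$. With probability at least $1-2e^{-10h}$,
$$\Big|\sum_i(\hat\gamma_i-\gamma_i^m)\varepsilon_i\Big|\le3\sqrt h\,\|\Delta^{\hat m}\|_2=O_p(\sqrt{\eta/n}).$$
Consequently,
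$$\hat\mu_c-\mu_c=\sum_i\gamma_i^m\varepsilon_i+o_p(n^{-1/2}).\tag{A.7}$$

**(3) The variance.** Let $v=\sum_i(\gamma_i^m)^2\sigma_i^2$. Optimality and the weak law for uniformly integrable arrays give
$$n_cv\le\hat P_c\{\omega^2(\sigma^2+\eta)\}=P_c(\omega^2\sigma^2)+o_p(1).\tag{A.8}$$

For a lower bound, note that $z\mapsto z+z(1-z)/J$ is a nondecreasing map of $[0,1]$ into itself. Thus $m+\sigma^2/J\in\mathcal F_k$ and $\sigma^2/J\in\mathcal D$. Since $Jb\to0$,
$$\sqrt{n_cv}\ge\sum_i\gamma_i^m\sigma_i^2\ge\hat P_t\sigma^2-Jb\ge\kappa-o_p(1).$$

By (A.6), replacing $\sigma_i^2$ by $\hat m_i(1-\hat m_i)$ in $v$ changes it by at most $\|\gamma^m\|_2E=o_p(1/n)$. Replacing $\gamma^m$ by $\hat\gamma$ changes the square root of either sum by at most $E/\eta=o_p(n^{-1/2})$. Hence $\hat v_c$ and $\sum_i\hat\gamma_i^2\sigma_i^2$ both equal $v+o_p(1/n)$. With (A.8), this proves (d).

Lemma A.4 gives $\hat P_t|\hat m-m|=o_p(1)$, so $n_t\hat v_t=\operatorname{var}_t(Y-m)+o_p(1)$. The law of total variance gives $\operatorname{var}_t(Y-m)\ge P_t\{m_t(1-m_t)\}$.

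**(4) The normal limits.** Apply Lemma A.5 to $\gamma^m$, with $\mathcal S=\mathcal C$ and $\Gamma=[0,b/h]^{\mathcal C}$. In view of (A.7), the choices $\zeta=0$, $\zeta=Y-m$ and $\zeta=Y-m_t$ prove (a), (b) and (c). ∎

**Proof of Theorem 3.2.** For (a), the weights $\tilde\gamma$ do not depend on outcomes. Thus (3.1) follows from (2.3), Lemma A.3 and (A.1). Comparison with the weights of Lemma A.4 bounds $B(\tilde\gamma)+\|\tilde\gamma\|_2$. Finally,
$$\tilde\tau-\tau_P=(\hat P_t-P_t)(Y-m)-(\tilde\mu_c-\mu_c),$$
and the first term is $O_p(n^{-1/2})$. We now prove (b).

**(1) The laws.** Put $k'=k-1$, $p'=\lfloor(p-1)/k'\rfloor$ and $\varrho=1/(2\sqrt{k'})$. Define
$$a_c=\min\Big\{\frac12,\frac{k'}n\log\Big(1+\frac{p'}{4k'}\Big)\Big\},\qquad a_t=\min\Big\{\frac12,\frac{R(a_c)}4\Big\}.$$
The conditions $k\le n$ and $p\ge k^2n^\nu$ give $\log(p/k^2)\gtrsim\log(np)$. Hence $a_c\gtrsim k\log(np)/n$, and concavity gives $a_t\gtrsim R\{k\log(np)/n\}$.

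Let $X=(G,G\xi)$, with $G\in\{0,1\}$ and $\xi\in\{-1,1\}^{p-1}$. Under the null law, $D$ is a fair coin. Given $D$, the variables $G,\xi,Y$ are independent, $\xi$ and $Y$ are uniform, and $\mathbb P(G=1\mid D)$ is $a_c$ for controls and $a_t$ for treated units.

Choose $S$ by drawing one coordinate uniformly from each of $k'$ disjoint blocks of size $p'$. The alternative indexed by $S$ makes one change. On the event $\{D=0,G=1,Y=1\}$, the vector $\xi$ has density
$$L_S=\prod_{j\in S}(1+\varrho\xi_j)$$
with respect to the uniform law. Under every law, draw $Y(0)$ for treated units from the control conditional distribution given $X$.

**(2) Membership in $\mathcal P$.** Under the alternative, $m=1/2$ on $\{G=0\}$ and $m=L_S/(1+L_S)$ on $\{G=1\}$. Since
$$\log L_S=\tfrac{k'}2\log(1-\varrho^2)+\operatorname{artanh}(\varrho)\sum_{j\in S}\xi_j,$$
this is a $k$-sparse logistic model. Also $P_t\sigma^2\ge(1-a_t)/4\ge1/8$.

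We have $\omega\le2$ on $\{G=0\}$ and $\omega\le2a_t/a_c$ on $\{G=1\}$. A set of control probability $t$ therefore has treated probability at most
$$2t+\frac{R(a_c)}{2a_c}\min(t,a_c)\le R(t),$$
by concavity and $R(1)\ge4$. The same bounds hold under the null, where $m=1/2$. If $R(t)=Kt^{1-1/q}$, they also give $P_c\omega^q\le2^q+(K/2)^q$.

**(3) Separation of the targets.** Under the null, $\tau_P=0$. Let $\mathbb E$ refer to uniform $\xi$. Under the alternative, $\mathbb EL_S=1$ gives
$$\tau_P=a_t\,\mathbb E\frac{1-L_S}{2(1+L_S)}=\frac{a_t}4\,\mathbb E\frac{(1-L_S)^2}{1+L_S}.$$
For $Z=\sum_{j\in S}\xi_j/\sqrt{k'}$, we have $\mathbb E\{(L_S-1)Z\}=1/2$ and $\mathbb E\{(1+L_S)Z^2\}\le9/4$. The Cauchy–Schwarz inequality gives $\tau_P\ge a_t/36$.

**(4) Distance between the experiments.** Let $\Lambda_S$ be the likelihood ratio for one observation. Under the null,
$$\mathbb E(\Lambda_S\Lambda_{S'})=1+\frac{a_c}4\{(1+\varrho^2)^{|S\cap S'|}-1\}\le\exp\Big(\frac{a_c|S\cap S'|}{8k'}\Big).$$
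For independent $S,S'$, the variable $|S\cap S'|$ is binomial with parameters $k'$ and $1/p'$. The chi-squared divergence of the $n$-sample mixture from the null therefore satisfies
$$1+\chi^2\le\mathbb E\Big(1+\frac{p'}{4k'}\Big)^{|S\cap S'|}=\Big(1+\frac1{4k'}\Big)^{k'}\le e^{1/4}.$$
The total variation distance is below $1/2$. Every estimator thus has error at least $a_t/72$, with probability at least $1/4$, under one of these laws.

For the term $n^{-1/2}$, change only the treated success probability in the null law, to $1/2+c/\sqrt n$. For small $c$, the two $n$-sample laws are again within total variation $1/2$. Taking the larger of the two lower bounds proves (b). ∎

The proof of Theorem 3.3 needs a bound for its first stage.

**Lemma A.6.** *Under the conditions of Theorem 3.3, with probability tending to one,*
$$\|\hat\beta-\beta_c\|_2\le Cr,\qquad P_c(\hat m-m)^2\le Cr^2.$$

*Proof.* Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the empirical inner product and norm on $\mathcal S_1$. Use Lemma A.1 with sparsity $s$ and grid size $\lceil n^{1/3}\rceil$. The logarithm of the number of traces is $O(nr^2)$, and the squared rounding error is at most $r^2$. Applying (A.1) and (A.3) to the rounded functions gives, with probability tending to one,
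$$\langle\varepsilon,\phi\rangle_N\le\tfrac12\|\phi\|_N^2+Cr^2,\qquad P_c\phi^2\le8\|\phi\|_N^2+Cr^2\tag{A.9}$$
for all $\phi\in\mathcal F_s-\mathcal F_s$. Standard sub-Gaussian bounds also give, with probability tending to one,
$$\|N^{-1}\mathbf X^\top\varepsilon\|_\infty\le C\sqrt{\log(np)/n},\qquad\|\mathbf Xz\|_N\le C_0\|z\|_2\ \text{ whenever }\|z\|_0\le3s.\tag{A.10}$$
The second follows from Bernstein's inequality on a net of the sparse unit vectors. Since $s\log p=o(n)$, the constant $C_0$ depends only on $K$. We work on these events.

Let $\theta$ be zero, or an $s$-sparse unit vector with $\theta^\top\beta_c>0$. Both $\Pi_\theta\mathbf Y$ and $\Pi_\theta m$ are traces of members of $\mathcal F_s$. Projection onto a closed convex set satisfies
$$\|\Pi_\theta\mathbf Y-\Pi_\theta m\|_N^2\le\langle\varepsilon,\Pi_\theta\mathbf Y-\Pi_\theta m\rangle_N.$$
Hence (A.9) gives
$$\|\Pi_\theta\mathbf Y-\Pi_\theta m\|_N\le Cr.\tag{A.11}$$

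Put $e=m-\Pi_\theta m$ and $\delta(\theta)=\min_{t\ge0}\|t\theta-\beta_c\|_2$. We claim that
$$\langle e,\mathbf X\theta\rangle_N\le0,\qquad\langle e,\mathbf X\beta_c\rangle_N\ge\frac{\|e\|_N^2}K,\qquad\|e\|_N^2\ge\frac\kappa8\delta(\theta)^2-Cr^2.\tag{A.12}$$
The first inequality holds because $\mathbf X\theta$ lies in the cone onto which $\Pi_\theta$ projects. For the second, recall that isotonic regression replaces $m$ by its average on each block of a partition. Within each block, sum
$$\{g(z)-g(z')\}(z-z')\ge\{g(z)-g(z')\}^2/K$$
over pairs of true index values, and divide by twice the block size. The third follows from (A.9) and Assumption 3.1(c). When $\theta=0$, use that assumption with a constant $f$ and a direction orthogonal to $\beta_c$.

Let $t=\theta^\top\beta_c$, or $t=1$ if $\theta=0$. Let $U$ consist of the supports of $\theta$ and $\beta_c$ and the coordinates retained in the next update, so $|U|\le3s$. Let $\xi$ equal $N^{-1}\mathbf X^\top e$ on $U$ and zero elsewhere. By (A.10), $\|\xi\|_2\le C_0\|e\|_N$. If $\alpha\le1/(KC_0^2)$, then (A.12) gives
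$$\|t(\theta+\alpha\xi)-\beta_c\|_2^2\le\delta(\theta)^2-\frac{t\alpha}K\|e\|_N^2\le(1-c_1t)\delta(\theta)^2+Cr^2,$$
where $c_1=\alpha\kappa/(8K)$, which we may take below one. By (A.10)–(A.11), the actual update restricted to $U$ is within $Cr$ of $\theta+\alpha\xi$.

For any $z$, we have
$$\|\Psi_sz-\beta_c\|_2\le(1+\iota)\|z-\beta_c\|_2,\qquad\iota=\sqrt{k/(s-k)}.$$
This is trivial if $s\ge p$. Otherwise, at most $k$ discarded entries lie in the support of $\beta_c$, and each is no larger in magnitude than any of the at least $s-k$ retained entries outside it. Those discarded entries therefore have norm at most $\iota\|z-\beta_c\|_2$, which gives the bound. Since $\Psi_s$ is positively homogeneous, the next iterate satisfies
$$\delta(\theta^+)\le(1+\iota)\{\sqrt{1-c_1t}\,\delta(\theta)+Cr\}.$$

Put $t_0=\sqrt{c_1/2}$. Choose $s/k$ so large that
$$(1+\iota)^2(1-c_1)<1-t_0^2,\qquad(1+\iota)^2(1-c_1t_0)<1.$$
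Since $r\to0$, the first iterate has $\delta^2\le1-t_0^2$. In this region the iterate is nonzero and $t\ge t_0$. The recursion therefore keeps the iterates in the region and contracts geometrically, up to an error $O(r)$. It follows that $\|\hat\beta-\beta_c\|_2\le\sqrt2\,\delta(\hat\beta)\le Cr$.

Finally, (A.10)–(A.11) and the projection property give
$$\|\hat m-m\|_N\le Cr+\|g(\mathbf X\hat\beta)-m\|_N\le Cr.$$
The population bound follows from (A.9). ∎

**Proof of Theorem 3.3.** Condition on $\mathcal S_1$, on the event of Lemma A.6. Put $\Delta=\beta_c-\hat\beta$ and $\ell=2q/(q-2)\ge4$. Then $\|\Delta\|_1\le C\sqrt k\,r$ and $r^2=o(b)$.

**(1) Feasibility.** Write $\omega_*=\omega_{\hat\beta}$ and $\gamma_i^*=\omega_*(X_i)/|\mathcal S_2|$. Then $\|\gamma^*\|_q=O_p(n^{1/q-1})$ and $\|\gamma^*\|_2=O_p(n^{-1/2})$. Hölder's inequality gives, uniformly in $\psi$,
$$(\hat P_2+P_c)(\omega_*^2\psi^2)\le O_p(1)\{(\hat P_2+P_c)|\psi|^\ell\}^{2/\ell}.\tag{A.13}$$

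Consider first $\psi=x_j1\{u\le t\}$. The $\ell$-norm of at most $n$ independent sub-Gaussian variables exceeds $C(n^{1/\ell}+\sqrt x)$ with probability at most $e^{-x}$. To see this, dominate their absolute values by $C(1+|Z_i|)$ with $Z_i$ standard normal, and apply Gaussian concentration. Since $\log(np)=O(n^{2/\ell})$, a union bound gives
$$\max_j(\hat P_2+\hat P_t)|x_j|^\ell=O_p(1).$$
Apply (A.2) to $\omega_*\psi$ among controls and to $\psi$ among treated units, with $H\asymp\log(np)$ and $\lambda=\sqrt{H/n}$. The population means cancel by Assumption 3.2. Thus $I_{\gamma^*}(\psi)=O_p\{\sqrt{\log(np)/n}\}$ uniformly, and the first family in (3.2) has imbalance $O_p(r^2)$.

Next let $\psi=1\{u\in A\}$, $d_A=1+n^{1/4}\hat P_2\psi$ and $V=n^{-1/(2\ell)}$. By (A.3), $(\hat P_2+P_c)\psi=O_p(n^{-1/4}d_A)$ uniformly in $A$. The left side of (A.13) is therefore $O_p(Vd_A)$. So is $P_t\psi\le P_c\{(1+\omega_*^2)\psi\}$, and hence $\hat P_t\psi$, by (A.3). Applying (A.2) with $H\asymp\log n$ and $\lambda=\sqrt{H/(nV)}$ gives
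$$\sup_A\frac{|I_{\gamma^*}(\psi)|}{d_A}=O_p\big(\sqrt{V\log n/n}\big)=o_p(b).$$
Thus $B(\gamma^*)=o_p(b)$. The program is feasible with probability tending to one, and $\|\hat\gamma\|_2=O_p(n^{-1/2})$.

**(2) The bias term.** Expand
$$m-\hat m=\{g(u)-\hat g(u)\}+g'(u)x^\top\Delta+\mathrm{rem},\qquad|\mathrm{rem}|\le\tfrac K2(x^\top\Delta)^2.$$

The first part equals $\int_0^1[1\{g(u)>y\}-1\{\hat g(u)>y\}]\,dy$. Each integrand is plus or minus the indicator of an interval in $u$. Its imbalance is controlled by (3.2), so
$$|I_{\hat\gamma}\{g(u)-\hat g(u)\}|\le b\{1+n^{1/4}\hat P_2|g(u)-\hat g(u)|\}=b\{1+O_p(n^{1/4}r)\}.$$

For the second part, use $g'(u)=-\int1\{u\le t\}g''(t)\,dt$ and $\int|g''|\le K$. Its imbalance is at most $K\|\Delta\|_1b/(\sqrt k\,r)=O(b)$.

The imbalance of the remainder is at most a constant times
$$\hat P_t(x^\top\Delta)^2+\|\hat\gamma\|_2\Big\{\sum_{i\in\mathcal S_2}(X_i^\top\Delta)^4\Big\}^{1/2}=O_p(r^2).$$
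Hence (2.3) gives $\hat\mu_c-\mu_c=\sum_i\hat\gamma_i\varepsilon_i+o_p(n^{-1/2})$.

**(3) The variance.** Put $v=\sum_i\hat\gamma_i^2\sigma_i^2$ and $\varphi=g(1-g)$. The superlevel sets of $\varphi$ are intervals, so $|I_{\hat\gamma}\{\varphi(u)\}|\le b(1+n^{1/4})\to0$. Since $|\varphi(u)-\sigma^2|\le K|x^\top\Delta|$, it follows that $I_{\hat\gamma}(\sigma^2)=o_p(1)$. Therefore
$$\sqrt{nv}\ge\sum_i\hat\gamma_i\sigma_i^2\ge\kappa-o_p(1).$$

Hölder's inequality and $\ell/2\ge2$ give
$$|\hat v_c-v|\le\|\hat\gamma\|_q^2\Big(\sum_{i\in\mathcal S_2}|\hat m_i-m_i|^{\ell/2}\Big)^{2/\ell}=O_p\big(n^{-1}r^{4/\ell}\log^2n\big)=o_p(1/n).$$
By Assumption 3.2,
$$P_t|\hat m-m|\le P_c\{\omega_*|\hat g(u)-g(u)|\}+KP_t|x^\top\Delta|=O(r).$$
Thus $n_t\hat v_t=\operatorname{var}_t(Y-m)+o_p(1)$.

**(4) The normal limits.** Apply Lemma A.5 with $\mathcal S=\mathcal S_2$, $w_i=1$ and $\Gamma=\{\gamma:\|\gamma\|_q\le n^{1/q-1}\log n\}$. The required bound on $\|\gamma\|_\infty$ holds because $q>2$. The three choices of $\zeta$ used for Theorem 3.1 complete the proof. ∎

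**Verification of Example 3.1.** For (a), put $\beta_\perp=\beta_c-(\theta^\top\beta_c)\theta$. Under $P_c$, let $X'$ be a conditionally independent copy of $X$ given $X^\top\theta$. Then $Z=(X-X')^\top\beta_c=(X-X')^\top\beta_\perp$ satisfies
$$\mathbb EZ^2\ge2c\|\beta_\perp\|_2^2,\qquad\mathbb EZ^4\le C\|\beta_\perp\|_2^4.$$
By the Cauchy–Schwarz inequality, there is a constant $L$ such that the event $\{|X^\top\beta_c|\le L,\ |X'^\top\beta_c|\le L\}$ contributes at least $c\|\beta_\perp\|_2^2$ to $\mathbb EZ^2$. Hence, for every $f$,
$$P_c\{m-f(X^\top\theta)\}^2\ge\tfrac12\mathbb E\{m(X)-m(X')\}^2\ge\tfrac c2\min_{|z|\le L}g'(z)^2\,\|\beta_\perp\|_2^2.$$

For the Gaussian case in (b), put $u=X^\top\theta$ and $Z=X-u\theta$. Let $\lambda(u)$ be the ratio of the treated and control densities of $u$, and take
$$\omega_\theta=\lambda(u)\{1+Z^\top\mathbb E_t[Z\mid u]\}.$$
Under $P_c$, the vector $Z$ is independent of $u$, with mean zero and covariance $I-\theta\theta^\top$. This gives the identity in Assumption 3.2. Moreover, $\lambda(u)\le Ce^{C|u|}$ and $\|\mathbb E_t[Z\mid u]\|_2\le C(1+|u|)$. Thus $P_c\omega_\theta^4$ is bounded uniformly in $\theta$ and $p$. ∎
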